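\documentclass[12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ima}{Im}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\title{When Can Characteristics Be Made Covariances?\\ The Loading Gap of Feasible Factor Portfolios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In population, every matrix $\Phi$ of characteristics within the support of returns is the beta matrix of some traded factors. We determine how close factors built from $T$ periods of returns can come, for fixed $\Phi$ and second moment matrix $Q$. The answer is the ridge gap $\ell\tr\Phi^\top(Q+\ell I)^{-1}\Phi$ at $\ell=\tr Q/T$. For continuously distributed returns with bounded kurtosis, an explicit rule attains this squared discrepancy up to a constant, for any number $n$ of assets. For Gaussian returns, no rule improves on it by more than a constant uniformly near $Q$, unless a few principal components carry almost all variance. In large Gaussian economies with pervasive factors and known idiosyncratic covariance, we find the exact local minimax value at every limit of $n/T$. When that limit is not zero, the value vanishes only if the span of the characteristics asymptotically contains, or lies in, the span of the pervasive loadings.

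\medskip
\noindent\textbf{Keywords:} characteristics and covariances; factor portfolios; loading discrepancy; estimation risk; large economies; minimax bounds

\medskip
\noindent\textbf{JEL classification:} G11, G12, C13, C55
\end{abstract}

\section{Introduction}

A characteristics-based factor model writes the excess returns on $n$ assets as
\[
x_t=\Phi f_t+\epsilon_t,\qquad f_t=W^\top x_t,
\]
where the $n\times m$ matrix $\Phi$ holds the characteristics and the factors are portfolio returns. The model reports $\Phi$ as its betas. Filipovi\'c and Schneider (2026) prove that the report can be made true whenever the columns of $\Phi$ lie in the support of returns, and in one way only, by the moment-weighted factor portfolios. The characteristic-efficient portfolios of Daniel et al.\ (2020) have the same property. With expected returns as the only characteristic, it is the observation of Roll (1977) that some portfolio always makes expected returns linear in betas.

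These portfolios require the population moments of returns. We therefore ask: \emph{how close to $\Phi$ can the true betas be, if the portfolios must be built from $T$ periods of returns?} The answer decides whether the distinction between characteristics and covariances (Daniel and Titman, 1997; Kelly et al., 2019) has content when the researcher is free to choose the factors. In population it has almost none, since with a nonsingular covariance matrix every characteristic is a covariance with some factor. For factors that can be constructed, it has a precise content.

Our first result is a law that needs no factor structure. Let $Q$ be the second moment matrix of returns. The attainable squared distance between betas and characteristics is of the order of
\begin{equation}\label{eq:law}
\ell\,\tr\Phi^\top(Q+\ell I)^{-1}\Phi,\qquad \ell=\frac{\tr Q}{T}.
\end{equation}
Theorem~\ref{thm:upper} gives a rule that achieves this order for continuously distributed returns with bounded kurtosis, at any $n$ and any rank of $Q$. Theorem~\ref{thm:lower} gives a finite-sample lower bound for Gaussian returns. It holds even if the researcher knows the entire economy except for the betas on $m$ given portfolios, and knows those to within a standard error. The two bounds match when the leading $4m+1$ principal components leave a fixed share of variance unexplained. Characteristics can then be made covariances, uniformly near $Q$, if and only if they concentrate on eigenvectors whose eigenvalues are much larger than $\tr Q/T$.

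The second result is an exact law for large economies. Suppose returns are Gaussian, with $K$ pervasive factors and a known idiosyncratic covariance matrix of bounded condition number. Theorem~\ref{thm:exact} gives the asymptotic local minimax discrepancy, constant included, for all fixed $m$ and $K$ and every limit of $n/T$. Unless that limit is zero, the discrepancy vanishes exactly when the span of the characteristics and the span of the pervasive loadings are asymptotically nested. In the market model the relative squared discrepancy is
\[
(1-\rho^2)\,\frac{s}{s+T},
\]
where $\rho$ is the cosine between the characteristic and the market betas, and the strength $s$ of the market is of order $n$.

The third finding is that correct betas are much harder to obtain than efficiency. In the same market model, with premia proportional to a characteristic that is not the market beta, a feasible factor attains the maximal Sharpe ratio as soon as $T\to\infty$. Its betas can match the characteristic only if $T/n\to\infty$.

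Filipovi\'c and Schneider (2026) is our starting point. They introduce the loading discrepancy, compute its population minimum, and leave estimation and large cross-sections open. Their minimum is the limit of \eqref{eq:law} as $T\to\infty$, and it is zero for every nonsingular $Q$. At the dimensions of a stock panel, \eqref{eq:law} can be nearly all of $\|\Phi\|^2$.

Two restrictions apply throughout. The characteristics are fixed before the estimation window, so those computed from the window's own returns are not covered. And the lower bounds concern neighborhoods of an economy. They must, because any fixed portfolio happens to be right in some economy.

Section~\ref{sec:setting} sets up the problem. Section~\ref{sec:gap} states the general law and Section~\ref{sec:large} the exact one. Section~\ref{sec:practice} turns to practice, and Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

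\paragraph{Related literature.}
Roll and Ross (1994) and Kandel and Stambaugh (1995) show that a nearly efficient portfolio \emph{can} have betas unrelated to expected returns. We determine when every estimated portfolio \emph{must} miss its target betas, and by how much. Reisman (1992) and Lewellen et al.\ (2010) observe that under a strong factor structure, any proxies sufficiently correlated with the true factors produce essentially the same betas. Hedged portfolios, as in Daniel et al.\ (2020) and Kozak and Nagel (2023), are designed to remove such correlation. Corollary~\ref{cor:nested} shows that the correlation left by estimation error is already enough.

Work on estimation risk has concentrated on other losses. These include the Sharpe ratio (Pav, 2014; Da et al., 2024), portfolio variance and risk forecasts (Goldberg et al., 2022; Chang et al., 2026), and the error of principal components (Bernstein et al., 2026). As the market model shows, such results do not settle the question about betas.

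Our rule is an averaged stochastic approximation in the sense of Polyak and Juditsky (1992) and Bach and Moulines (2013), related to the adaptive beamformer of Frost (1972). Making $QV-\Phi$ small is an instance of making a gradient small. Foster et al.\ (2019) give worst-case bounds for that problem, up to logarithms, when the gradient noise is uniformly bounded. Here the noise grows with the portfolio, and the bounds are specific to each pair $(Q,\Phi)$. Gaussian priors and inverse moments are standard tools for lower bounds in regression; see Mourtada (2022). The additional difficulty here is that the betas depend nonlinearly on both the portfolio and the unknown moments.

\section{Feasible Factor Representations}\label{sec:setting}

\subsection{Notation}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $A^+$ for the pseudoinverse. For a subspace $\cL$, the orthogonal projections onto $\cL$ and its complement are $P_\cL$ and $P_\cL^\perp$, and $\dist(\Phi,\cL)=\|P_\cL^\perp\Phi\|$. We abbreviate $P^\perp_{\Ima B}$ to $P_B^\perp$. The letter $Z$ denotes a matrix of independent standard normal variables, of whatever size is required.

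The loading matrix $\Phi\ne0$ is deterministic. The matrix $Q=\E[x_tx_t^\top]$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge0$ and orthonormal eigenvectors $e_1,\dots,e_n$.

\subsection{Rules and the loading discrepancy}

The population regression of returns on the portfolios $W^\top x_t$ has the coefficient matrix
\[
\Psi_Q(W)=QW(W^\top QW)^+.
\]
We call its entries betas. This is literal if $x_t$ is measured net of its mean, so that $Q$ is the covariance matrix. For raw returns they are the regression loadings of Filipovi\'c and Schneider (2026). Our Gaussian models have mean zero, and so describe betas under any known mean. Following the same paper, the \emph{loading discrepancy} of an $n\times m$ weight matrix is
\[
\Delta_Q(W)=\|\Psi_Q(W)-\Phi\|.
\]
A \emph{rule} is a measurable map from $(x_1,\dots,x_T)$ to a weight matrix. Cross-sectional regressions with any estimated weighting are rules. So are sorts, principal components, hedging schemes and machine learning methods. We evaluate a rule by $\Delta_Q(W)$ at the true $Q$.

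\subsection{The ridge gap}

For $\ell>0$, the \emph{ridge gap} is
\begin{equation}\label{eq:g}
g_Q(\Phi,\ell)=\ell\tr\Phi^\top(Q+\ell I)^{-1}\Phi=\sum_i\frac{\ell}{\lambda_i+\ell}\|\Phi^\top e_i\|^2 .
\end{equation}
Its limit $g_Q(\Phi,0)=\|(I-QQ^+)\Phi\|^2$ is the population minimum of $\Delta_Q^2$ (Filipovi\'c and Schneider, 2026, Corollary~4.2). The gap is nondecreasing in $\ell$, and $g_Q(\Phi,c\ell)\le c\,g_Q(\Phi,\ell)$ for $c\ge1$. For any factorization $Q=AA^\top$, the ridge regression formula gives
\begin{equation}\label{eq:var}
g_Q(\Phi,\ell)=\min_Y\ \|\Phi-AY\|^2+\ell\|Y\|^2 ,
\end{equation}
with minimizer $Y=A^\top(Q+\ell I)^{-1}\Phi$.

Formula \eqref{eq:var} explains \eqref{eq:law}. Take $A=Q^{1/2}$ nonsingular, and read $AY$ as the betas at which the researcher aims. The factors with these betas have inverse second moment matrix $Y^\top Y$. At $\ell=\tr Q/T$, the penalty is thus of the order of the sum of squared standard errors of the betas. Hedging brings the betas closer to $\Phi$, but it lowers the factor variance and so makes the betas less certain.

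\begin{example}[Market Model]\label{ex:market}
Let $Q=bb^\top+\sigma^2I$ and $m=1$. Let $s=\|b\|^2/\sigma^2$, and let $\rho$ be the cosine between $\Phi$ and $b$. The OLS factor $W=\Phi/\|\Phi\|^2$ has relative discrepancy $s|\rho|\sqrt{1-\rho^2}/(s\rho^2+1)$, and the population moment-weighted factor has discrepancy zero (Filipovi\'c and Schneider, 2026, Example~2.1 and Theorem~3.1). Section~\ref{sec:large} finds how much of this improvement is feasible.
\end{example}

\section{The Feasible Loading Gap}\label{sec:gap}

\subsection{The gap can be attained}

\begin{assumption}\label{ass:moments}
Conditionally on the past, each $x_t$ has second moment matrix $Q$ and satisfies, for all $u\in\R^n$,
\[
\E_{t-1}[(u^\top x_t)^4]\le\kappa\,(u^\top Qu)^2,\qquad
\mathbb P_{t-1}[u^\top x_t=0]=0\ \text{ if }Qu\ne0 .
\]
\end{assumption}

Independent Gaussian returns satisfy this with $\kappa=3$. The rule takes one input, a positive number $\tau\ge\kappa\tr Q$. Let $T=2N$ with $N\ge m$. On the first half of the window, run
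\begin{equation}\label{eq:rec}
V_0=0,\qquad V_t=V_{t-1}+\eta\,(\Phi-x_tx_t^\top V_{t-1}),\qquad \eta=\frac{2}{3\tau}.
\end{equation}
Then average the iterates, and use the second half to scale the factors:
\begin{equation}\label{eq:rule}
\bar V=\frac1N\sum_{t=0}^{N-1}V_t,\qquad
W=\bar V\Big(\frac1N\sum_{t=N+1}^{2N}\bar V^\top x_tx_t^\top\bar V\Big)^+ .
\end{equation}
No $n\times n$ matrix is formed or inverted.

\begin{theorem}[Attainability]\label{thm:upper}
Under Assumption~\ref{ass:moments}, the rule \eqref{eq:rule} satisfies
\[
\E\,\Delta_Q(W)^2\ \le\ \sum_i\min\Big\{1,\frac{6\tau}{T\lambda_i}\Big\}\|\Phi^\top e_i\|^2\ \le\ 2\,g_Q\Big(\Phi,\frac{6\tau}{T}\Big).
\]
\end{theorem}

\subsection{The gap cannot be avoided}

For the converse we give the researcher two advantages. She may build any number $k$ of factors. And she is judged only by the distance from $\Phi$ to the \emph{span} of their true betas. For $k=m$, that distance is at most the loading discrepancy.

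Fix $Q$, $\Phi$, $k$ and $a>0$, and suppose that
\begin{equation}\label{eq:ell}
\ell=\frac{a}{1+a}\cdot\frac1T\sum_{i>3m+k+1}\lambda_i
\end{equation}
is positive. Choose an $n\times r$ matrix $V$, with $r\le m$, such that
\begin{equation}\label{eq:V}
V^\top QV=I_r,\qquad \Ima V=\Ima\big(QQ^+(Q+\ell I)^{-1}\Phi\big).
\end{equation}
The portfolios $V^\top x_t$ have betas $QV$ and residual covariance $R=Q-QVV^\top Q$. We shift these betas and leave everything else unchanged:
\begin{equation}\label{eq:family}
Q_\Theta=(QV+\Theta)(QV+\Theta)^\top+R,\qquad \Theta=\sqrt{a/T}\;R^{1/2}Z .
\end{equation}
For $a=1$, the shift in each beta of asset $i$ has standard deviation $\sqrt{R_{ii}/T}$, which is its usual standard error.

\begin{theorem}[Impossibility]\label{thm:lower}
Given $\Theta$, let $x_1,\dots,x_T$ be independent $N(0,Q_\Theta)$. Every rule $W$ with $k$ columns, which may depend on $Q$, $\Phi$ and $a$, satisfies
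\begin{equation}\label{eq:harm}
\E\Big[\dist\big(\Phi,\Ima\Psi_{Q_\Theta}(W)\big)^{-2}\Big]\le\frac1{g_Q(\Phi,\ell)} .
\end{equation}
In particular, the squared distance has mean at least $g_Q(\Phi,\ell)$. For each $p\in(0,1)$, it is below $p\,g_Q(\Phi,\ell)$ with probability at most $p$.
\end{theorem}

The number of factors enters only through the tail sum in \eqref{eq:ell}. Suppose all eigenvalues are at least a fixed fraction of their average, as when idiosyncratic risk is substantial, and $m$ is small relative to $n$. Then raising $k$ from $m$ to $n/2$ lowers the bound by a constant factor only.

To compare the two theorems on one set of economies, put $\ell_0=\tr Q/T$. Let $d(Q,Q')$ be the quadratic Wasserstein distance between $N(0,Q)$ and $N(0,Q')$, and define
\[
\mathcal U=\big\{Q':\ d(Q,Q')^2\le4m\ell_0,\quad g_{Q'}(\Phi,\ell_0)\le8\,g_Q(\Phi,\ell_0)\big\}.
\]
An economy in $\mathcal U$ differs from $Q$ by a disturbance carrying at most a share $4m/T$ of total variance, and its gap is not much larger.

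\begin{corollary}[The Dividing Line]\label{cor:line}
Let returns be independent and Gaussian, let $T\ge2m$ be even, and assume $\sum_{i>4m+1}\lambda_i\ge\delta\tr Q>0$. Then, with a universal constant $C$,
\[
\frac\delta4\,g_Q(\Phi,\ell_0)\ \le\ \inf_{\text{rules}}\ \sup_{Q'\in\mathcal U}\ \E_{Q'}\Delta_{Q'}(W)^2\ \le\ C\,g_Q(\Phi,\ell_0).
\]
Along any sequence of such problems with $\delta$ fixed, the minimax value is $o(\|\Phi\|^2)$ if and only if
\begin{equation}\label{eq:support}
\sum_{i:\ \lambda_i\le c\tr Q/T}\|\Phi^\top e_i\|^2=o(\|\Phi\|^2)\qquad\text{for every }c>0 .
\end{equation}
\end{corollary}

Condition \eqref{eq:support} replaces the population requirement $\Ima\Phi\subseteq\Ima Q$. A direction whose variance is well below $\tr Q/T$ is as far out of reach as a direction with no variance at all.

\subsection{Moving betas}

If betas move over time, a longer history does not remove the gap.

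\begin{corollary}[A Floor at Every Window Length]\label{cor:drift}
Let $h\ge1$, suppose $\ell=(2h)^{-1}\sum_{i>3m+k+1}\lambda_i>0$, and define $V$ and $R$ from this $\ell$ as above. Let
\[
\Theta_t=(1-1/h)^{1/2}\,\Theta_{t-1}+h^{-1}R^{1/2}Z_t
\]
be stationary, with independent innovations $Z_t$. Given this process, let the $x_t$ be independent $N(0,Q_{\Theta_t})$. Then \eqref{eq:harm} holds with $\Theta=\Theta_{T+1}$, for every $T$ and every rule with $k$ columns.
\end{corollary}

\section{Large Economies}\label{sec:large}

Theorem~\ref{thm:lower} lets the researcher be uncertain about weak sources of comovement. We now remove that uncertainty and keep only the pervasive loadings unknown, in an approximate factor structure in the sense of Chamberlain and Rothschild (1983). The problem can then be solved exactly.

\begin{assumption}\label{ass:large}
Returns are independent $N(0,Q)$ with $Q=BB^\top+D$, where $B$ is $n\times K$. The numbers $m,K\ge1$ are fixed, $n,T\to\infty$, and $n/T\to\gamma\in[0,\infty]$. For a constant $c_0$, the eigenvalues of $D$ and of $B^\top B/n$ lie in $[1/c_0,c_0]$, and $\|\Phi\|^2\le c_0n$. Rules may use $\Phi$, $D$, $K$, $\gamma$ and $c_0$.
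\end{assumption}

\subsection{The exact law}

Define
\begin{equation}\label{eq:Gamma}
\Gamma=\frac1n\min_{\cS,\cN}\Big\{\dist(\Phi P_\cN,B\cS)^2+g_Q\big(\Phi P_\cN^\perp,\ \ell_\cS\big)\Big\},\qquad
\ell_\cS=\frac{\|BP_\cS^\perp\|^2}{T}.
\end{equation}
The minimum runs over subspaces $\cS\subseteq\R^K$ and $\cN\subseteq\R^m$ of equal dimension $j\in\{0,\dots,\min(m,K)\}$.

The formula describes a division of labor. The researcher devotes $j$ of her factors to tracking the pervasive factors in $\cS$. Their betas lie in $B\cS$, which costs the first term. The other $m-j$ factors are hedged. They pay a ridge gap whose penalty is the systematic variance left untracked, divided by $T$.

\begin{theorem}[Exact Feasible Gap]\label{thm:exact}
Let Assumption~\ref{ass:large} hold, and let $\varepsilon>0$.
\begin{enumerate}
\item[(i)] There is a rule, not depending on $B$, such that for every $c>0$,
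\[
\limsup\Big(\E\min\{\Delta_Q(W)^2/n,\ c\}-\Gamma\Big)\le\varepsilon .
\]
\item[(ii)] There are finite $a$ and $c$ with the following property. Draw $\tilde B=B+\sqrt{a/n}\,D^{1/2}Z$, and generate returns from $\tilde Q=\tilde B\tilde B^\top+D$. Then every rule, even one that knows $B$, satisfies
\[
\liminf\Big(\E\min\{\Delta_{\tilde Q}(W)^2/n,\ c\}-\Gamma\Big)\ge-\varepsilon .
\]
\end{enumerate}
\end{theorem}

The perturbation in (ii) moves each loading by order $n^{-1/2}$. It changes $B^\top B/n$ and $\Gamma$ by $o_P(1)$, the latter by Lemma~\ref{lem:cont}. Hence $\Gamma$ is the asymptotic local minimax value, with the customary truncation of the loss.

\subsection{Which loading matrices remain}

\begin{corollary}[Nested Spans]\label{cor:nested}
Under Assumption~\ref{ass:large}, let $\omega$ be the sum of the $\min(m,K)$ smallest squared singular values of $P_B^\perp\Phi/\sqrt n$.
\begin{enumerate}
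\item[(i)] If $\gamma=0$, then $\Gamma\to0$.
\item[(ii)] If $\gamma>0$, then $\Gamma\to0$ if and only if $\omega\to0$.
\item[(iii)] If $\gamma=\infty$, then $\Gamma=\omega+o(1)$.
\end{enumerate}
\end{corollary}

When $\Phi^\top\Phi=nI$, the number $\omega$ is the sum of the squared sines of the principal angles between $\Ima\Phi$ and $\Ima B$. It is zero exactly when one of these spaces contains the other. In population every $m$-dimensional subspace is a span of betas. For $\gamma>0$ only two families remain: the characteristics are combinations of the pervasive loadings, or they include all of the pervasive loadings. Our rule for the second family uses the knowledge of $D$.

\medskip\noindent\textbf{Example~\ref{ex:market}, continued.}
Here $m=K=1$, and $s$ is of order $n$. Normalize $\|\Phi\|^2=n$. The choice $j=1$ in \eqref{eq:Gamma} gives $1-\rho^2$. The choice $j=0$ has $\ell_\cS=s\sigma^2/T$, and \eqref{eq:g} yields
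\begin{equation}\label{eq:market}
\Gamma=(1-\rho^2)\frac{s}{s+T}+o(1).
\end{equation}
Take 3000 stocks and a market that accounts for a fifth of their variance, so that $s=750$, and let $\rho=1/2$. Formula \eqref{eq:market} puts the best root mean square discrepancy at 80 percent of the size of the characteristic for $T=120$, and at 41 percent for $T=2520$.

Efficiency is far cheaper to obtain.

\begin{proposition}[Spanning without Betas]\label{prop:span}
In the market model under Assumption~\ref{ass:large}, let $x_t$ be returns net of their means, let the risk premia be a nonzero multiple of $\Phi$, and let $|\rho|$ stay bounded away from one. For every $\gamma\in[0,\infty]$, there is a rule whose squared Sharpe ratio, divided by the maximal one, tends to one in probability.
\end{proposition}

\section{Implications for Current Practice}\label{sec:practice}

\subsection{Reweighting the cross-sectional regression}

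In population, a discrepancy between characteristics and betas is cured by changing the weights of the cross-sectional regression. Our lower bounds cover every implementation of this cure, including sample moment weighting, GLS with shrinkage, and repeated hedging. By Proposition~\ref{prop:span}, a factor can deliver the whole gain in Sharpe ratio while a large discrepancy remains. Good out-of-sample performance is therefore no evidence that the reported loadings are betas.

\subsection{Beta pricing with feasible factors}

Take $\Phi=\mu$, the vector of risk premia, and let $Q$ be the covariance matrix. The distance in Theorem~\ref{thm:lower} is then the norm of the pricing errors in the cross-sectional regression, without intercept, of $\mu$ on the true betas of $k$ factors. Roll's portfolio sets these errors to zero. For feasible factors their sum of squares is bounded below by the ridge gap, even though $\mu$ is known.

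In the setting of Corollary~\ref{cor:line}, beta pricing with feasible factors is thus possible uniformly near $Q$ exactly when $\mu$ satisfies \eqref{eq:support}. Premia must be aligned with large principal components. This is the type of restriction that Ross (1976) and Kozak et al.\ (2018) derive from bounds on arbitrage. Indeed, suppose $\mu\in\Ima Q$, so that the maximal squared Sharpe ratio is $\mathrm{SR}^2=\mu^\top Q^+\mu$. With $\tau=\kappa\tr Q$, Theorem~\ref{thm:upper} supplies one factor whose expected squared pricing error per asset is at most
\[
6\kappa\cdot\frac{\tr Q}{n}\cdot\frac{\mathrm{SR}^2}{T}.
\]

\subsection{Measuring the gap}

The gap can be computed from the sample matrix $\hat Q=T^{-1}\sum_tx_tx_t^\top$, even when $n$ is far larger than $T$.

\begin{proposition}[Sample Gap]\label{prop:sample}
Under Assumption~\ref{ass:moments}, for all $\ell>0$ and $\tau\ge\kappa\tr Q$,
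\[
g_Q(\Phi,\ell)\le\E\,g_{\hat Q}(\Phi,\ell)\le g_Q(\Phi,\ell+\tau/T).
\]
\end{proposition}

At $\ell=\tau/T$, the sample gap is correct in expectation to within a factor of two. By contrast, the in-sample discrepancy of the moment-weighted factors is zero whenever $\hat Q$ is nonsingular, whatever their true betas are.

\section{Conclusion}\label{sec:conclusion}

Whether characteristics can be made covariances depends on the length of the window. Without structure on second moments, the dividing line is the eigenvalue level $\tr Q/T$. In large factor economies whose window is not much longer than the cross-section, it is the nesting of the characteristic span and the pervasive span. The ridge gap measures the shortfall in both cases.

Three questions remain open. We have not found the exact constant when the idiosyncratic covariance matrix is unknown. We have no upper bound to match Corollary~\ref{cor:drift}. And characteristics that depend on returns inside the window need a separate analysis.

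\appendix

\section{Proofs of the General Law}

Under Assumption~\ref{ass:moments}, the Cauchy--Schwarz inequality applied term by term gives, for matrices $A$ and $V$ known at $t-1$,
\begin{equation}\label{eq:four}
\E_{t-1}\big[\|Ax_t\|^2\|V^\top x_t\|^2\big]\le\kappa\tr(AQA^\top)\tr(V^\top QV).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:upper}}

Put $q_t=\E\tr V_t^\top QV_t$ and $q=\sum_{t=0}^{N-1}q_t$. These are finite, by \eqref{eq:four} and induction.

\emph{Step 1: the averaged iterate.} The matrices $\xi_t=(x_tx_t^\top-Q)V_{t-1}$ are martingale differences, and $\E\|\xi_t\|^2\le\tau q_{t-1}$ by \eqref{eq:four}. The recursion reads $V_t=(I-\eta Q)V_{t-1}+\eta\Phi-\eta\xi_t$. Summing it, and solving it, gives
\[
\Phi-Q\bar V=\frac{V_N}{\eta N}+\frac1N\sum_{t=1}^N\xi_t,\qquad
V_N=\E V_N-\eta\sum_{t=1}^N(I-\eta Q)^{N-t}\xi_t .
\]
Since $I-\eta Q\succeq0$, the second identity implies $\E\langle V_N,\sum_t\xi_t\rangle\le0$. Hence
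\[
\E\|\Phi-Q\bar V\|^2\le\frac{\E\|V_N\|^2}{\eta^2N^2}+\frac{\tau q}{N^2}.
\]

\emph{Step 2: scaling.} Let $G=\bar V^\top Q\bar V$, and let $\hat G$ be the matrix in parentheses in \eqref{eq:rule}. For $t>N$, each vector $\bar V^\top x_t$ lies in $\Ima G$. As long as the earlier ones do not span $\Ima G$, the next one almost surely enlarges their span, by the last condition in Assumption~\ref{ass:moments}. As $N\ge m$, we obtain $\Ima\hat G=\Ima G$. Thus $(W^\top QW)^+=\hat GG^+\hat G$, and
\[
\Psi_Q(W)=Q\bar VG^+\hat G=Q\bar V+\frac1N\sum_{t=N+1}^{2N}\Pi(x_tx_t^\top-Q)\bar V,\qquad \Pi=Q\bar VG^+\bar V^\top .
\]
We have $\Pi Q\Pi^\top=Q\bar VG^+\bar V^\top Q\preceq Q$. Given the first half of the window, the last average therefore has mean zero and second moment at most $\tau\tr G/N$, by \eqref{eq:four}. Convexity gives $\E\tr G\le q/N$. Together with Step 1,
\begin{equation}\label{eq:step2}
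\eta^2N^2\,\E\Delta_Q(W)^2\le\E\|V_N\|^2+2\tau\eta^2q .
\end{equation}

\emph{Step 3: an energy inequality.} Square \eqref{eq:rec}. Using \eqref{eq:four} and $\E V_t=(I-\eta Q)\E V_{t-1}+\eta\Phi$, we find
\[
\E\|V_t\|^2\le\E\|V_{t-1}\|^2-(2\eta-\eta^2\tau)q_{t-1}+\eta\langle\Phi,2\E V_t-\eta\Phi\rangle .
\]
Our step size satisfies $2\eta-\eta^2\tau=2\tau\eta^2$. Summing over $t$ thus bounds the right side of \eqref{eq:step2} by $\eta\sum_{t=1}^N\langle\Phi,2\E V_t-\eta\Phi\rangle$.

Now $\E V_t=v_t(Q)\Phi$, where $v_t(\lambda)=\eta\sum_{i=0}^{t-1}(1-\eta\lambda)^i\le\min\{\eta t,1/\lambda\}$. Since $\sum_{t\le N}(2t-1)=N^2$,
\[
\frac1{\eta N^2}\sum_{t=1}^N\big(2v_t(\lambda)-\eta\big)\le\min\Big\{1,\frac2{\eta N\lambda}\Big\}=\min\Big\{1,\frac{6\tau}{T\lambda}\Big\}.
\]
This proves the first inequality. The second follows from $\min\{1,\ell/\lambda\}\le2\ell/(\lambda+\ell)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

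\begin{lemma}\label{lem:inv}
Let $\xi$ be a Gaussian vector with any mean, and with covariance eigenvalues $\nu_1\ge\nu_2\ge\cdots$. If $v=\sum_{i\ge3}\nu_i>0$, then $\E\|\xi\|^{-2}\le1/v$.
\end{lemma}

\begin{proof}
For $u>0$ and $i\ge3$, Bernoulli's inequality gives $1+2u\nu_i\ge(1+2u\nu_2)^{\nu_i/\nu_2}$. Hence
\[
\E e^{-u\|\xi\|^2}\le\prod_i(1+2u\nu_i)^{-1/2}\le(1+2u\nu_2)^{-1-v/(2\nu_2)} .
\]
Integrate over $u\in(0,\infty)$.
\end{proof}

\emph{Step 1: the posterior.} We have $V^\top R=0$ and $V^\top\Theta=0$. So $f_t=V^\top x_t$ is $N(0,I_r)$ whatever $\Theta$ is, and $x_t-QVf_t$ equals $\Theta f_t$ plus independent $N(0,R)$ noise. By Gaussian conjugacy on $\Ima R$, given the data,
\begin{equation}\label{eq:post}
\Theta\overset{d}{=}\hat\Theta+R^{1/2}ZJ^{-1/2},\qquad J=\frac TaI_r+\sum_{t=1}^Tf_tf_t^\top ,
\end{equation}
where $\hat\Theta$ is a function of the data. Put $v=\sum_{i>3m+k+1}\lambda_i$. Then $\E J=(v/\ell)I_r$.

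\emph{Step 2: the part of $\Theta$ that cannot be offset.} Let $H=(Q+\ell I)^{-1}\Phi$, and let $\cL$ be spanned by the columns of $H$, $QH$ and $RW$. It is a function of the data and has dimension at most $2m+k$. It contains the columns of $\Phi$ and of $QV$. Set $M=\Theta^\top P_\cL^\perp\Theta$. We claim that
\begin{equation}\label{eq:Minv}
\E M^{-1}\preceq\ell^{-1}I_r .
\end{equation}

Condition on the data. Let $u_1,\dots,u_r$ be any orthonormal basis of $\R^r$, and put $\zeta_i=\Theta J^{1/2}u_i$. By \eqref{eq:post}, these are independent Gaussian vectors with covariance $R$. Let $\cL'$ be spanned by $\cL$ and $\zeta_2,\dots,\zeta_r$. The Schur complement formula gives
\[
u_1^\top(J^{1/2}MJ^{1/2})^{-1}u_1=\|P_{\cL'}^\perp\zeta_1\|^{-2}.
\]
Given $\cL'$, the vector $P_{\cL'}^\perp\zeta_1$ has covariance $P_{\cL'}^\perp RP_{\cL'}^\perp=P_{\cL'}^\perp QP_{\cL'}^\perp$. Since $\dim\cL'\le3m+k-1$, interlacing shows that its $i$th eigenvalue is at least $\lambda_{i+3m+k-1}$. In particular the vector is almost surely nonzero, for each choice of the first index, so $M$ is invertible. Lemma~\ref{lem:inv} bounds the expectation of the last display by $1/v$. As $u_1$ was arbitrary, $\E[M^{-1}\mid\text{data}]\preceq J/v$. This proves \eqref{eq:Minv}.

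\emph{Step 3: duality.} Let $\beta$ be any $n\times m$ matrix with columns in $\Ima\Psi_{Q_\Theta}(W)$. It may depend on $\Theta$. Write $\beta=Q_\Theta WA$, so that
\[
\beta=(QV+\Theta)C+RWA,\qquad C=(QV+\Theta)^\top WA .
\]
It follows that $V^\top\beta=C$ and $P_\cL^\perp(\beta-\Phi)=P_\cL^\perp\Theta C$. The latter matrix has norm $\|M^{1/2}C\|$.

By \eqref{eq:V}, $QQ^+H=VC_0$ for a deterministic $C_0$ with $\|C_0\|^2=\tr H^\top QH$. Since $\Ima\beta\subseteq\Ima Q$, we have $\langle\beta,H\rangle=\langle C,C_0\rangle$. Write $g=g_Q(\Phi,\ell)$. The Cauchy--Schwarz inequality gives
\begin{align*}
g/\ell=\langle\Phi,H\rangle&=\langle P_\cL(\Phi-\beta),H\rangle+\langle M^{1/2}C,M^{-1/2}C_0\rangle\\
&\le\|\beta-\Phi\|\,\big(\|H\|^2+\tr C_0^\top M^{-1}C_0\big)^{1/2}.
\end{align*}
Choose the $\beta$ nearest to $\Phi$, and apply \eqref{eq:Minv}:
\[
\E\|\beta-\Phi\|^{-2}\le\frac{\ell^2}{g^2}\Big(\|H\|^2+\frac{\tr H^\top QH}{\ell}\Big)=\frac{\ell\tr H^\top(Q+\ell I)H}{g^2}=\frac1g .
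\]
If $r=0$, the terms involving $M$ are absent. The remaining claims follow from the inequalities of Jensen and Markov. \qed

\subsection{Proof of Corollary~\ref{cor:line}}

For $Q'\in\mathcal U$ we have $\sqrt{\tr Q'}\le\sqrt{\tr Q}+d(Q,Q')$, and hence $\tr Q'\le6\tr Q$. Theorem~\ref{thm:upper} with $\tau=18\tr Q$ bounds the risk by $2g_{Q'}(\Phi,108\ell_0)\le1728\,g_Q(\Phi,\ell_0)$.

For the lower bound, use \eqref{eq:family} with $a=1$ and $k=m$, so that $\ell\ge\delta\ell_0/2$. The matrix $U=Q^{1/2}V$ has orthonormal columns, and $Q_\Theta=AA^\top$ for $A=Q^{1/2}+\Theta U^\top$. Therefore
\[
\E\,d(Q,Q_\Theta)^2\le\E\|\Theta\|^2\le m\ell_0 .
\]
For deterministic $Y$ we also have $\E\|\Phi-AY\|^2\le\|\Phi-Q^{1/2}Y\|^2+\ell_0\|Y\|^2$. By \eqref{eq:var},
\[
\E\,g_{Q_\Theta}(\Phi,\ell_0)\le g_Q(\Phi,2\ell_0)\le2g_Q(\Phi,\ell_0).
\]
Markov's inequality now shows that $p=\mathbb P[Q_\Theta\in\mathcal U]\ge1/2$. Let $\mathcal R$ be the maximal risk of a rule on $\mathcal U$. By the Cauchy--Schwarz inequality and \eqref{eq:harm},
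\[
p^2\le\E\big[\Delta^2\,1_{\{Q_\Theta\in\mathcal U\}}\big]\,\E[\Delta^{-2}]\le p\,\mathcal R/g_Q(\Phi,\ell).
\]
So $\mathcal R\ge g_Q(\Phi,\ell)/2\ge(\delta/4)\,g_Q(\Phi,\ell_0)$. The same argument applies with the distance to the span of the betas in place of $\Delta$. The equivalence with \eqref{eq:support} follows from \eqref{eq:g}. \qed

\subsection{Proof of Corollary~\ref{cor:drift}}

Steps 2 and 3 in the proof of Theorem~\ref{thm:lower} use only the form of the law in \eqref{eq:post} and the bound $\E J\preceq(v/\ell)I$. Here $v/\ell=2h$. By the Kalman filter, the law of $\Theta_t$ given $x_1,\dots,x_{t-1}$ has this form, with
\[
J_1=hI,\qquad J_{t+1}=\chi(J_t+f_tf_t^\top),\qquad \chi(y)=\Big(\frac{1-1/h}{y}+\frac1{h^2}\Big)^{-1}.
\]
For $h>1$, the function $\chi$ is a constant minus a positive multiple of $(y+h^2-h)^{-1}$, and for $h=1$ it is constant. So it is operator monotone and operator concave. Clearing denominators shows that $\chi(2h+1)\le2h$. Since $\E f_tf_t^\top=I$, induction gives $\E J_t\preceq2hI$ for all $t$. \qed

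\subsection{Proof of Proposition~\ref{prop:sample}}

The first inequality is the operator convexity of the inverse. For the second, factor $\hat Q=AA^\top$ and take $Y=A^\top V$ in \eqref{eq:var}, with $V$ deterministic. By \eqref{eq:four},
\[
\E\,g_{\hat Q}(\Phi,\ell)\le\E\|\Phi-\hat QV\|^2+\ell\tr V^\top QV\le\|\Phi-QV\|^2+(\ell+\tau/T)\tr V^\top QV .
\]
Now choose $V=(Q+(\ell+\tau/T)I)^{-1}\Phi$. \qed

\section{Proofs for Large Economies}

Put $\varphi=\Phi/\sqrt n$. Since $\Psi_Q(\sqrt n\,W)=\Psi_Q(W)/\sqrt n$, we may rescale the weights and take $\|\Psi_Q(W)-\varphi\|^2$ as the loss. Then $\Gamma$ is the minimum of
\[
\Gamma(\cS,\cN)=\dist(\varphi P_\cN,B\cS)^2+g_Q(\varphi P_\cN^\perp,\ell_\cS).
\]
If $j=K$, then $\ell_\cS=0$ and the second term vanishes. If $j<K$, then $\ell_\cS$ lies between two positive multiples of $n/T$.

\subsection{Preliminaries and proof of Corollary~\ref{cor:nested}}

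\begin{lemma}\label{lem:cont}
Under Assumption~\ref{ass:large}, for every matrix $\psi$ with $n$ rows and every $\ell>0$,
\begin{equation}\label{eq:sandwich}
\frac{\ell}{\ell+c_0}\|P_B^\perp\psi\|^2\le g_Q(\psi,\ell)\le\|P_B^\perp\psi\|^2+\frac{c_0\ell}{n}\|\psi\|^2 .
\end{equation}
Replacing $B$ by any $\hat B$ with $\|\hat B-B\|=o(\sqrt n)$ changes $\Gamma(\cS,\cN)$ by $o(1)$, uniformly in $(\cS,\cN)$.
\end{lemma}

\begin{proof}
The lower bound follows from $Q\preceq BB^\top+c_0I$. For the upper bound, use \eqref{eq:var} with $A=[B,D^{1/2}]$, and with coefficients $B^+\psi$ and $0$ on the two blocks.

In the last claim, the projection onto $B\cS$ changes by $o(1)$, and $\ell_\cS$ changes by a factor $1+o(1)$. For fixed $\ell$, put $D_\ell=D+\ell I$. The optimal coefficient on $B$ in \eqref{eq:var} is $(I+B^\top D_\ell^{-1}B)^{-1}B^\top D_\ell^{-1}\psi$, which is $O(\|\psi\|/\sqrt n)$ uniformly in $\ell$. The same is true for $\hat B$. Inserting the minimizer of each problem into the other shows that the two values differ by $o(\|\psi\|^2)$.
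\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nested}]
If $\gamma=0$, take $j=0$ and use $g_Q(\varphi,\ell)\le c_0\ell\|\varphi\|^2$. Now let $\gamma>0$. When $m\ge K$, the minimum of $\Gamma(\cS,\cN)$ over pairs with $j=K$ is exactly $\omega$. For $j<K$, \eqref{eq:sandwich} gives
\begin{equation}\label{eq:jK}
\Gamma(\cS,\cN)\ge\frac{\ell_\cS}{\ell_\cS+c_0}\|P_B^\perp\varphi\|^2\ge\frac{\ell_\cS}{\ell_\cS+c_0}\,\omega .
\end{equation}
The fraction is bounded away from zero, and tends to one if $\gamma=\infty$. When $m\le K$, the choice $j=0$ gives $\Gamma\le\omega+O(1/T)$, by \eqref{eq:sandwich}. These bounds prove (ii) and (iii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}(ii)}

If $\gamma=0$ there is nothing to prove, so let $\gamma>0$. Put $\gamma_a=(1/a+1/\gamma)^{-1}$. Let $\Gamma_a$ be defined like $\Gamma$, with $\ell_\cS$ replaced by $\gamma_a\|BP_\cS^\perp\|^2/n$. For large $a$ we have $\liminf(\Gamma_a-\Gamma)\ge-\varepsilon/2$. For finite $\gamma$, this holds because $\gamma_a/\gamma\to1$ as $a\to\infty$. For $\gamma=\infty$, it follows from \eqref{eq:sandwich}. Fix such an $a$.

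\emph{Step 1: reduction to deterministic portfolios.} Write $x_t=\tilde Bz_t+D^{1/2}u_t$, with independent standard normal vectors $z_t$ and $u_t$, and reveal the $z_t$ to the researcher. Given all she observes,
\[
\tilde B\overset d=\hat B+D^{1/2}ZJ^{-1/2},\qquad J=\frac naI_K+\sum_tz_tz_t^\top ,
\]
where $\hat B$ is the posterior mean. In probability, $\|\hat B-B\|/\sqrt n\to0$ and $J/n\to I/\gamma_a$.

It suffices to prove the following claim. For all deterministic sequences $\hat B$ and $J$ with these two limits, all deterministic $W$, and all $c_n\to\infty$,
\begin{equation}\label{eq:claim}
\liminf\Big(\E\min\{\|\Psi_{\tilde Q}(W)-\varphi\|^2,c_n\}-\Gamma_a\Big)\ge0 .
\end{equation}
Indeed, $\Gamma_a$ is bounded. If (ii) failed for every $c$, we could therefore select a subsequence, levels $c_n\to\infty$, and realizations of the data that have the two limits and violate \eqref{eq:claim}. In proving \eqref{eq:claim} we may pass to subsequences freely.

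\emph{Step 2: coordinates.} We may assume that $W$ has constant rank $r$. Write $W=OL_0$, where $O^\top DO=I_r$ and $L_0$ has full row rank. Put $L=(L_0^+)^\top$ and $A=\tilde B^\top O$. Then $\Psi_{\tilde Q}(W)=\tilde QO(I+A^\top A)^{-1}L$, that is,
\begin{equation}\label{eq:XY}
\Psi_{\tilde Q}(W)=\frac{\tilde BX}{\sqrt n}+DOY,\qquad
X=\sqrt n\,AY,\qquad L=Y+\frac{A^\top X}{\sqrt n}.
\end{equation}
Moreover,
\[
\|D^{-1/2}\Psi_{\tilde Q}(W)\|^2=\|D^{-1/2}\tilde BX\|^2/n+2\|X\|^2/n+\|Y\|^2 .
\]
So the loss diverges in probability whenever $\|X\|+\|Y\|$ does.

\emph{Step 3: linearization.} We have $A=\hat A+E$, where $\hat A=\hat B^\top O$ and $E=J^{-1/2}Z$, with $Z$ now of size $K\times r$. Let $(\hat X,\hat Y)$ solve the last two equations of \eqref{eq:XY} with $\hat A$ in place of $A$. Put $M=(I+\hat A\hat A^\top)^{-1}$. Subtracting the two systems and solving gives the exact identities
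\begin{align*}
X-\hat X&=\sqrt n\,MEY-M\hat AE^\top X,\\
Y-\hat Y&=-\hat A^\top MEY-(I-\hat A^\top M\hat A)E^\top X/\sqrt n .
\end{align*}
The matrices $M$, $M\hat A$ and $I-\hat A^\top M\hat A$ have operator norm at most one, however large $\hat A$ is. Also $\sqrt n\,E=\sqrt{\gamma_a}\,Z+o_P(1)$.

If $\|\hat X\|+\|\hat Y\|\to\infty$, the identities force $\|X\|+\|Y\|\to\infty$ in probability, and \eqref{eq:claim} holds. So assume $\hat X\to\bar X$, $\hat Y\to\bar Y$ and $M\to\bar M$. Substituting the second identity into the first gives $\|X\|+\|Y\|\le O_P(1)+o_P(1)(\|X\|+\|Y\|)$. Hence $(X,Y)$ is tight, and
\[
\Psi_{\tilde Q}(W)-\varphi=\Big(\frac{B\bar X}{\sqrt n}+DO\bar Y-\varphi\Big)+\sqrt{\frac{\gamma_a}{n}}\,B\bar MZ\bar Y+o_P(1).
\]
The squared norm of the leading part is uniformly integrable. So the expectation in \eqref{eq:claim} is at least
\begin{equation}\label{eq:limitloss}
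\Big\|\frac{B\bar X}{\sqrt n}+DO\bar Y-\varphi\Big\|^2+\frac{\gamma_a}{n}\|B\bar M\|^2\|\bar Y\|^2-o(1).
\end{equation}

\emph{Step 4: the two subspaces.} We may assume that the singular vectors of $\hat A$ converge, and that the singular values of $\sqrt n\hat A$ converge in $[0,\infty]$. Let $j$ of these limits be infinite, and let $\cS$ be spanned by the corresponding limiting left singular vectors.

The remaining singular values of $\hat A$ tend to zero. Thus $\bar MP_\cS^\perp=P_\cS^\perp$, and $\|B\bar M\|\ge\|BP_\cS^\perp\|$.

Since $\hat X=\sqrt n\hat A\hat Y$ is bounded, the columns of $\bar Y$ are orthogonal to the $j$ corresponding limiting right singular vectors. So $\bar Y$ has rank at most $r-j\le m-j$, and we can choose $\cN\subseteq\ker\bar Y$ of dimension $j$. On the remaining singular directions $\sqrt n\hat A$ is bounded, which gives $P_\cS^\perp\bar XP_\cN=0$.

Now split \eqref{eq:limitloss} by multiplying the matrices on the right by $P_\cN$ and by $P_\cN^\perp$. The first part is at least $\dist(\varphi P_\cN,B\cS)^2$. For the second, apply \eqref{eq:var} with the factorization $[B,D^{1/2}]$ and the coefficients $\bar XP_\cN^\perp/\sqrt n$ and $D^{1/2}O\bar Y$. Their total squared norm is $\|\bar Y\|^2+O(1/n)$. So the second part is at least
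\[
g_Q\big(\varphi P_\cN^\perp,\ \gamma_a\|BP_\cS^\perp\|^2/n\big)-o(1).
\]
The sum is at least $\Gamma_a-o(1)$, which proves \eqref{eq:claim}. \qed

\subsection{Proof of Theorem~\ref{thm:exact}(i)}

Suppose first that $\gamma=\infty$ and $m<K$. Then $\Gamma=\|P_B^\perp\varphi\|^2+o(1)$. Use the rule \eqref{eq:rule} with $\tau=3(K+1)c_0n$, dropping one observation if $T$ is odd. In Theorem~\ref{thm:upper}, the $K$ leading eigenvectors contribute $O(1/T)$. The projection of $B$ onto the other eigenvectors has operator norm at most $\sqrt{\lambda_{K+1}}\le\sqrt{c_0}$. So those contribute at most $\|P_B^\perp\varphi\|^2+o(1)$, as required.

If $\gamma=\infty$ and $m\ge K$, then by \eqref{eq:jK} we lose only $o(1)$ by restricting \eqref{eq:Gamma} to $j=K$. We make this restriction. In what follows, therefore, either $\gamma<\infty$ or $j=K$.

\emph{Step 1: a pilot estimate.} Let $\hat Q$ be the sample second moment matrix of the first $T_1=\lceil\sqrt T\,\rceil$ observations. Let $\hat B\hat B^\top$ be its best approximation of rank $K$. Since $\E\|\hat Q-Q\|^2\le2(\tr Q)^2/T_1=o(n^2)$,
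\[
\|\hat B\hat B^\top-BB^\top\|_{\rm op}\le2\|\hat Q-BB^\top\|_{\rm op}=o_P(n).
\]
The inequality of Powers and St{\o}rmer (1970) states that $\|A_1^{1/2}-A_2^{1/2}\|^2$ is at most the trace norm of $A_1-A_2$, for positive semidefinite $A_1,A_2$. With $A_1=\hat B\hat B^\top$ and $A_2=BB^\top$, its left side bounds the minimum of $\|\hat B-B\Omega\|^2$ over orthogonal $K\times K$ matrices $\Omega$. Rotating $B$ changes neither $Q$ nor $\Gamma$. As the truncated loss is bounded, we may condition on the pilot sample and assume $\|\hat B-B\|=o(\sqrt n)$.

Let $(\cS,\cN)$ minimize the criterion computed from $\hat B$. By Lemma~\ref{lem:cont}, the minimal value is $\Gamma+o(1)$. Rotate the $m$ factor coordinates so that $\cN$ is spanned by the first $j$, and write $\varphi=[\varphi_1,\varphi_2]$ accordingly. Let the columns of $U$ be an orthonormal basis of $\cS$. Put $\ell=\|\hat BP_\cS^\perp\|^2/T$, which is bounded.

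\emph{Step 2: the target.} There are unique $X$ and $Y$ with
\[
\varphi_2=\hat BX/\sqrt n+(D+\ell I)Y,\qquad\hat B^\top Y=0,
\]
and both are bounded. They satisfy the first-order conditions for minimizing $\|\varphi_2-\hat BX/\sqrt n-DY\|^2+\ell\tr Y^\top DY$. This is problem \eqref{eq:var} for $\hat B\hat B^\top+D$, without the penalty on $X$. Hence
\begin{equation}\label{eq:value}
\ell^2\|Y\|^2+\ell\tr Y^\top DY\le g_{\hat B\hat B^\top+D}(\varphi_2,\ell).
\end{equation}
For a small fixed $\theta>0$, put $Y_0=Y+\theta O_0$. Here $O_0$ has orthonormal columns that are orthogonal to those of $\hat B$ and $DY$. Then $G=Y_0^\top DY_0\succeq(\theta^2/c_0)I$.

\emph{Step 3: the hedge.} Let $P=D^{-1}\hat B(\hat B^\top D^{-1}\hat B)^{-1}$ and $F=P^\top QP$. Then
\[
\|P\|=O(n^{-1/2}),\quad B^\top P\to I,\quad F\to I,\quad QP=B+o(\sqrt n),\quad P^\top DY_0=0 .
\]
The population regression of $Y_0^\top x_t$ on $P^\top x_t$ has coefficient $C=F^{-1}P^\top BB^\top Y_0$. It is $o(\sqrt n)$, because $B^\top Y_0=(B-\hat B)^\top Y_0$. The residual portfolios $Y_*=Y_0-PC=Y_0+o(1)$ satisfy $P^\top QY_*=0$. This equation reads
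\[
P^\top B\,B^\top Y_*=P^\top DPC=o(n^{-1/2}).
\]
So $B^\top Y_*=o(n^{-1/2})$, and
\begin{equation}\label{eq:Ystar}
QY_*=DY_0+o(1),\qquad Y_*^\top QY_*=G+o(1).
\end{equation}
Let $\hat C$ be the least-squares estimate of $C$ from the remaining $T-T_1$ observations. The regression errors are Gaussian and independent of the regressors, so
\begin{equation}\label{eq:Chat}
\hat C-C=T^{-1/2}\big(ZG^{1/2}+o_P(1)\big).
\end{equation}

\emph{Step 4: the betas.} Define tracking and hedged portfolios by
\[
W_1=\sqrt n\,PU,\qquad W_2=Y_0-P\hat C+PX/\sqrt n .
\]
Then $W_2=Y_*+PH$, with $H=X/\sqrt n-(\hat C-C)=o_P(1)$. Put
\[
H_\circ=H-U(U^\top FU)^{-1}U^\top FH,\qquad W_\circ=Y_*+PH_\circ .
\]
We have $W_1^\top QW_\circ=0$ and $[W_1,W_2]=[W_1,W_\circ](I+o_P(1))$. Moreover,
\[
H_\circ=O_P(n^{-1/2}),\qquad BH_\circ=BP_\cS^\perp\big(X/\sqrt n-T^{-1/2}ZG^{1/2}\big)+o_P(1).
\]
For $\gamma<\infty$, this holds because $H=O_P(n^{-1/2})$. For $j=K$, it holds because $H_\circ=0$ and $P_\cS^\perp=0$. The betas of the two uncorrelated blocks can be computed separately. With \eqref{eq:Ystar}, we obtain
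\[
\Psi_Q([W_1,W_2])=\big[BU/\sqrt n,\ (DY_0+BH_\circ)G^{-1}\big]+o_P(1).
\]

\emph{Step 5: the rule.} Let $L_1$ be an invertible matrix within $1/n$ of the least-squares coefficient of $\varphi_1$ on $\hat BU/\sqrt n$. Set
\[
L=\begin{bmatrix}L_1&U^\top X\\0&G\end{bmatrix},\qquad W=[W_1,W_2](L^{-1})^\top .
\]
With probability tending to one, $[W_1,W_2]$ has full column rank, and then $\Psi_Q(W)=\Psi_Q([W_1,W_2])L$. Since $L$ is bounded,
\[
\Psi_Q(W)-\varphi=\Big[\frac{\hat BUL_1}{\sqrt n}-\varphi_1,\ \ -\ell Y+\theta DO_0-\frac{BP_\cS^\perp ZG^{1/2}}{\sqrt T}\Big]+o_P(1).
\]
The leading term has expected squared norm
\[
\dist(\varphi_1,\hat B\cS)^2+\ell^2\|Y\|^2+\ell\tr Y^\top DY+O(\theta)+o(1).
\]
By \eqref{eq:value} and Step 1, this is at most $\Gamma+O(\theta)+o(1)$. The $o_P(1)$ remainder does not affect the truncated loss in the limit. Taking $\theta$ small completes the proof. \qed

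\subsection{Proof of Proposition~\ref{prop:span}}

Normalize $\|\varphi\|=1$. Take the pilot estimate $\hat B$ of Step 1 above, put $Y_0=P_{\hat B}^\perp\varphi/\sigma^2$, and carry out Step 3. Neither step restricts $\gamma$. Let $w=Y_0-P\hat C$.

By \eqref{eq:Ystar} and \eqref{eq:Chat}, both $w^\top Qw$ and $\varphi^\top w$ equal $(1-\rho^2)/\sigma^2+o_P(1)$. Also $\varphi^\top Q^{-1}\varphi=(1-\rho^2)/\sigma^2+o(1)$. The ratio of squared Sharpe ratios is
\[
\frac{(\varphi^\top w)^2}{(w^\top Qw)(\varphi^\top Q^{-1}\varphi)},
\]
which therefore tends to one in probability. \qed

\end{document}
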